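\documentclass[a4paper]{amsart}
\usepackage{amsthm,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\NC}{\mathsf{NC}^1}
\newcommand{\TC}{\mathsf{TC}^0}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{argmax}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title[Size and depth of ReLU networks for ENO]{On the size and depth of ReLU neural networks that represent ENO interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
De Ryck, Mishra and Ray showed that the stencil selection of essentially non-oscillatory (ENO) interpolation of order $p$ is realized exactly by a ReLU network with about $2p$ hidden layers and on the order of $4^p$ neurons. We realize it exactly with $\lceil\log_2(p-2)\rceil+1$ hidden layers and $O(p^3)$ neurons, and also with $O(p^2)$ weights and a width of the optimal order $p$. One hidden layer suffices if and only if $p\leq4$. Two hidden layers require $\Omega(p^3)$ weights, and no fixed depth allows polynomial size unless $\TC=\NC$. For data of any prescribed finite precision, a network with skip connections and $O(p\log^2p)$ weights returns both the ENO stencil and the interpolated value. This is optimal up to the logarithmic factor.
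\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Shock waves in gas dynamics and edges in images are described by functions that are only piecewise smooth. High-order interpolation on a fixed stencil oscillates near the singularities of such functions. The essentially non-oscillatory (ENO) procedure of Harten, Engquist, Osher and Chakravarthy \cite{HEOC} counters this by letting the data choose the stencil. At order $p$, it enlarges the stencil $p-2$ times, each time on the side where an undivided difference is smaller in absolute value.

ReLU neural networks form another class of nonlinear approximation methods, see e.g.\ \cite{Yar}. The two were connected by De Ryck, Mishra and Ray \cite[Theorem 4.1]{DMR}. They proved that, for every order $p$, the ENO stencil shift is exactly the class predicted by a ReLU network with
\begin{equation}\label{eq:old}
p+\Big\lceil\log_2\binom{p-2}{\lfloor (p-2)/2\rfloor}\Big\rceil=2p-O(\log p)
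\end{equation}
hidden layers. Their network assigns a score to each of $4^{p-2}$ paths through the table of differences, so its size is exponential in $p$. For $p=3$ and $p=4$ they gave smaller networks, with one and three hidden layers respectively.

More recently, Brunck, Hertrich, Rue\ss, Stade and Yehudayoff \cite{BHRSY} proved that every continuous piecewise linear function is a ReLU network with two hidden layers. Hence \eqref{eq:old} can be replaced by $2$. This does not give small networks: already for the maximum of $N$ numbers, the refined construction of Zimmermann \cite{Zim} has width $2^{O(N\log N)}$. We are not aware of an earlier representation of ENO of subexponential size, or of any lower bound for this problem.

In this paper, we ask how many layers and how many neurons ENO needs. We obtain the following answers.
\begin{itemize}
\item ENO of order $p$ is represented exactly with $\lceil\log_2(p-2)\rceil+1$ hidden layers and $O(p^3)$ neurons. The depth and the size in \cite{DMR} are thus both reduced exponentially by a single network. A second network has $O(p^2)$ weights and width $O(p)$, and no network has width below $p-2$ (Theorem \ref{thm:main} and Proposition \ref{prop:rank}).
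\item One hidden layer suffices for $p\leq4$, and two are necessary for every $p\geq5$. With two hidden layers, $O(p\,3^p)$ neurons suffice, while width $\Omega(p^2)$ and $\Omega(p^3)$ weights are necessary. In particular, depth provably reduces the cost of ENO (Theorems \ref{thm:fixed} and \ref{thm:lower}).
\item ENO stencil selection can evaluate arbitrary Boolean formulas. Consequently, fixed depth and polynomial size cannot be achieved together unless the circuit classes $\TC$ and $\NC$ coincide (Theorem \ref{thm:formula} and Corollary \ref{cor:hard}).
\item If near-ties below an arbitrarily small tolerance are excluded, then $O(p\log^2p)$ weights suffice for the stencil shift and the interpolated value, in a network with skip connections. The bound does not depend on the tolerance and is optimal up to the factor $\log^2p$ (Theorem \ref{thm:fast}).
\end{itemize}
The first three items use the network model and the notion of exactness of \cite{DMR}, including the treatment of ties. Techniques that we take from earlier work are credited where they are used.

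\section{Deep neural networks}\label{sec:dnn}

We write $(x)_+=\max\{x,0\}$. The symbol $[P]$ equals $1$ if the statement $P$ is true and $0$ otherwise. A \emph{ReLU network with $L$ hidden layers} maps an input $X=Z^0$ to an output $Y$ by
\[
Z^l=(W^lZ^{l-1}+b^l)_+\quad(1\leq l\leq L),\qquad Y=W^{L+1}Z^L+b^{L+1},
\]
with arbitrary real matrices $W^l$ and vectors $b^l$. The entries of $Z^1,\dots,Z^L$ are its \emph{neurons}, and the largest number of neurons in a layer is its \emph{width}. By the \emph{number of weights} we mean the number of nonzero entries of all $W^l$ and $b^l$. In Section \ref{sec:fast} only, we allow \emph{skip connections} as in \cite{Yar}. This means that neurons and outputs may read the input and all earlier layers.

The identities
\begin{equation}\label{eq:basic}
x=(x)_+-(-x)_+,\qquad \abs{x}=(x)_++(-x)_+,\qquad \min\{x,y\}=x-(x-y)_+
\end{equation}
show that copying a number or taking its absolute value costs two neurons in one layer. A minimum of two numbers costs three.

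\section{The ENO framework}\label{sec:eno}

Fix an order $p\geq3$ and put $n=p-2$. Let $f_k=f(x_k)$ be samples on a uniform grid. On the interval $[x_{i-1},x_i]$, ENO-$p$ interpolates at the $p$ nodes $x_{i-1-r},\dots,x_{i+n-r}$. The \emph{stencil shift} $r\in\{0,\dots,n\}$ is computed from the data
\[
X=(f_{i-p+1},\dots,f_{i+p-2})\in\R^{2p-2}.
\]
It is convenient to index the undivided differences by their shift. Define
\begin{equation}\label{eq:table}
d_{-1}(j)=f_{i-1-j},\qquad d_{s+1}=Dd_s,\qquad (Du)(j)=u(j-1)-u(j).
\end{equation}
The \emph{row} $d_s$ is defined for $s-n\leq j\leq n$, and $d_s(j)$ is the undivided difference of order $s+1$ on the nodes $x_{i-1-j},\dots,x_{i+s-j}$. The algorithm tests the signs of the \emph{margins}
\[
m_s(j)=\abs{d_s(j)}-\abs{d_s(j+1)},\qquad 1\leq s\leq n,\quad 0\leq j\leq s-1.
\]
In this notation, the stencil selection \cite[Algorithm 1]{DMR} reads
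\begin{equation}\label{eq:eno}
r_0=0,\qquad r_s=r_{s-1}+[m_s(r_{s-1})>0]\quad(1\leq s\leq n),\qquad r(X)=r_n.
\end{equation}
As in \cite{DMR}, a network with outputs $Y_0,\dots,Y_n$ is said to \emph{represent ENO-$p$} if
\begin{equation}\label{eq:represent}
\min\argmax_{0\leq j\leq n}Y_j(X)=r(X)\qquad\text{for every }X\in\R^{2p-2}.
\end{equation}

\begin{remark}\label{rem:output}
It is enough to compute numbers $P_1,\dots,P_n$ such that $P_k>0$ if and only if $r\geq k$. The partial sums $Y_j=P_1+\dots+P_j$, with $Y_0=0$, then increase strictly up to $j=r$ and do not increase afterwards. Hence they satisfy \eqref{eq:represent}.
\end{remark}

\begin{remark}
The stencil selection for ENO reconstruction of order $p$ is again \eqref{eq:eno}, now with $n=p-1$ and with the cell averages as the row $d_0$. Our networks compute the shift from the row $d_1$ alone, so they apply to reconstruction as well.
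\end{remark}

\section{ENO as a ReLU DNN of polynomial size}\label{sec:poly}

The recursion \eqref{eq:eno} is sequential and discontinuous. Our main result shows that it can nevertheless be carried out by a small network of logarithmic depth.

\begin{theorem}\label{thm:main}
For every $p\geq3$, ENO-$p$ is represented by
\begin{enumerate}
\item a ReLU network with $\lceil\log_2(p-2)\rceil+1$ hidden layers and $O(p^3)$ neurons;
\item a ReLU network with $p-2$ hidden layers, width at most $11(p-2)$ and $O(p^2)$ weights.
\end{enumerate}
Both networks have integer weights and no biases.
\end{theorem}

The proof turns ENO into a bottleneck path problem. Repeated doubling is a standard tool for path problems, and dynamic programs have been written as ReLU networks before, e.g.\ in \cite{HS}. What is specific to ENO is that its trajectories cannot cross. This lets us perform a whole doubling step in a single layer.

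\begin{proof}
\textbf{Step 1.} We vary the threshold in \eqref{eq:eno}. For $t\in\R$ and $0\leq a<b\leq n$, let
\[
\phi^t_s(j)=j+[m_s(j)>t],\qquad \phi^t_{a,b}=\phi_b^t\circ\dots\circ\phi^t_{a+1}:\{0,\dots,a\}\to\{0,\dots,b\}.
\]
These maps are nondecreasing in $j$, and $r=\phi^0_{0,n}(0)$. For $0\leq j\leq a$ and $j<k\leq j+b-a$, define
\begin{equation}\label{eq:G}
G^{a,b}_{j,k}=\max_{a<s_1<\dots<s_{k-j}\leq b}\ \min_{1\leq\mu\leq k-j}m_{s_\mu}(j+\mu-1).
\end{equation}
Set $G^{a,b}_{j,k}=+\infty$ for $k\leq j$ and $G^{a,b}_{j,k}=-\infty$ for $k>j+b-a$. We claim that
\begin{equation}\label{eq:level}
G^{a,b}_{j,k}>t\iff\phi^t_{a,b}(j)\geq k\qquad\text{for all }t\in\R.
\end{equation}
The infinite cases are clear. If the trajectory starting from $j$ reaches $k$, take for $s_1,\dots,s_{k-j}$ the first $k-j$ steps at which it moves. All margins in the corresponding minimum exceed $t$. Conversely, suppose that these margins exceed $t$ for some $s_1<\dots<s_{k-j}$. By induction on $\mu$, the position after step $s_\mu$ is at least $j+\mu$. Indeed, it is at least $j+\mu-1$ before that step, and the trajectory moves in case of equality. This proves \eqref{eq:level}. By Remark \ref{rem:output}, it remains to compute $P_k=G^{0,n}_{0,k}$ for $1\leq k\leq n$.

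\textbf{Step 2.} We show how to join two blocks of steps $(a,b]$ and $(b,c]$. Let $0\leq j\leq a$ and $j<k\leq j+c-a$, and put
\[
l_0=\max\{j,\,k-(c-b)\},\qquad l_1=\min\{j+b-a,\,k\}.
\]
Then $l_0\leq l_1$, and we claim that
\begin{equation}\label{eq:join}
G^{a,c}_{j,k}=\sum_{l=l_0}^{l_1}\min\big\{G^{a,b}_{j,l},G^{b,c}_{l,k}\big\}-\sum_{l=l_0}^{l_1-1}\min\big\{G^{a,b}_{j,l+1},G^{b,c}_{l,k}\big\}.
\end{equation}
By the choice of $l_0$ and $l_1$, no argument equals $-\infty$. Since $j<k$, no minimum has two arguments equal to $+\infty$. So all terms are finite.

Fix $t$, and write $\psi=\phi^t_{a,b}(j)$ and $\chi(l)=[\phi^t_{b,c}(l)\geq k]$. Then
\begin{equation}\label{eq:indicator}
\chi(\psi)=\sum_{l=l_0}^{l_1}[\psi\geq l]\,\chi(l)-\sum_{l=l_0}^{l_1-1}[\psi\geq l+1]\,\chi(l).
\end{equation}
To see this, note that the right side equals $\sum_{l=l_0}^{l_1-1}[\psi=l]\chi(l)+[\psi\geq l_1]\chi(l_1)$. This settles the case $l_0\leq\psi\leq l_1$. If $\psi<l_0$, then $\psi<k-(c-b)$ and both sides vanish. If $\psi>l_1$, then $l_1=k$ and both sides equal $1$.

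By \eqref{eq:level}, each term in \eqref{eq:indicator} is the indicator that the corresponding term in \eqref{eq:join} exceeds $t$. Integrate \eqref{eq:indicator} over $t>-T$, with $T$ large. We obtain \eqref{eq:join} with $T$ added to every term. The first sum has one term more than the second, so $T$ cancels.

\textbf{Step 3.} We prove (1). The first hidden layer consists of the $O(n^2)$ neurons $(\pm d_s(j))_+$ with $1\leq s\leq n$ and $0\leq j\leq s$. All values $G^{s-1,s}_{j,j+1}=m_s(j)$ are linear combinations of them.

Suppose that $(0,n]$ is divided into consecutive blocks of length $h$, the last one possibly shorter. Suppose also that the finite values $G^{a,b}_{j,k}$ of all these blocks are linear combinations of the current layer. We join the blocks in pairs by \eqref{eq:join}, and copy the values of an unpaired last block. Which arguments are infinite depends only on the indices, so by \eqref{eq:basic} this takes one hidden layer. There are $O(n/h)$ new blocks, each with at most $2nh$ finite values, and each value needs at most $2h+1$ minima. The layer therefore has $O(n^2h)$ neurons.

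After $\lceil\log_2n\rceil$ such layers, with $h=1,2,4,\dots$, only the block $(0,n]$ is left. Summing over $h$ gives $O(n^3)$ neurons.

\textbf{Step 4.} For (2), we add one step at a time. The first layer holds $(\pm d_1(j))_+$ and $(\pm d_2(j))_+$ for all $j$, which are at most $8n$ neurons. For $2\leq s\leq n$, layer $s$ computes $G^{0,s}_{0,k}$, $1\leq k\leq s$, by \eqref{eq:join} with $(a,b,c)=(0,s-1,s)$. If $s<n$, it also holds $(\pm d_{s+1}(j))_+$ for the $2n-s$ admissible $j$. Everything that layer $s$ needs, namely $G^{0,s-1}_{0,k}$, $m_s$ and $d_s$, is then a linear combination of layer $s-1$.

Here $l_1-l_0\leq1$, so each $G^{0,s}_{0,k}$ is a combination of at most three minima, that is, of at most nine neurons. Thus layer $s$ has at most $9s+2(2n-s)\leq11n$ neurons, and every neuron has a bounded number of incoming weights. Each of the $n+1$ outputs reads at most $9n$ neurons. In total, there are $O(n^2)$ weights.
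\end{proof}

The width in part (2) is optimal up to the constant.

\begin{proposition}\label{prop:rank}
If a linear map $A$ on $\R^{2p-2}$ has rank less than $p-2$, then there are data $X,X'$ with $AX=AX'$ and $r(X)\neq r(X')$. In particular, the first hidden layer of a network that represents ENO-$p$ has at least $p-2$ neurons.
\end{proposition}
\begin{proof}
See Appendix \ref{app:poly}.
\end{proof}

\section{ENO as a ReLU network of fixed depth}\label{sec:fixed}

We now keep the number of layers bounded as the order grows, and study what this costs.

\subsection{Constructions}

\begin{theorem}\label{thm:fixed}
There is an absolute constant $C$ such that the following holds.
\begin{enumerate}
\item ENO-$3$ and ENO-$4$ are represented with one hidden layer.
\item For all $p\geq3$, ENO-$p$ is represented with two hidden layers and at most $Cp\,3^p$ neurons.
\item For all $p\geq3$ and $K\geq1$, ENO-$p$ is represented with at most $2K$ hidden layers and at most $\exp(Cp^{1/K}\log p)$ neurons.
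\end{enumerate}
\end{theorem}

The case $p=3$ is from \cite{DMR}. In (2), only the size bound is new, since existence follows from \cite{DMR} and \cite{BHRSY}. Our proof uses neither result.

\begin{proof}
\textbf{Step 1.} For $p=3$, take $Y_0=0$ and $Y_1=m_1(0)$. For $p=4$, let $Q=[0,\infty)^3\cup(-\infty,0]^3$, and write $S=d_1(0)+d_1(1)$ and $B=d_2(1)=d_1(0)-d_1(1)$. Then $m_1(0)>0$ if and only if $SB>0$. With
\[
u=(S,\,B-d_2(2),\,B+d_2(2)),\qquad w=(-S,\,B-d_2(0),\,B+d_2(0)),
\]
the recursion \eqref{eq:eno} gives
\begin{align*}
r=2&\iff SB>0\text{ and }\abs{d_2(2)}<\abs{B}\iff u\in\operatorname{int}Q,\\
r=0&\iff SB\leq0\text{ and }\abs{d_2(0)}\leq\abs{B}\iff w\in Q.
\end{align*}
Consider the even functions
\begin{align*}
N(x,y,z)&=\abs{x}+\abs{y}+\abs{z}-\abs{x+y+z},\\
E_0(x,y,z)&=\abs{z}-\abs{z-x}-\abs{z-y}+\abs{x+y-z},
\end{align*}
and $E(x,y,z)=E_0(x,y,z)+E_0(z,y,x)$. All of them need only one hidden layer. The function $N$ is twice the $\ell^1$-distance to $Q$. For $x,y,z\geq0$ we have $E_0=2\min\{x,y,z,(x+y-z)_+\}$, since both sides vanish at $z=0$ and have the same slopes in $z$. Hence $E=0$ on $\partial Q$. Moreover $E>0$ on $\operatorname{int}Q$, because positive $x,y,z$ satisfy $x+y>z$ or $z+y>x$.

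The function $E$ is $6$-Lipschitz for the $\ell^1$-norm, so $E\leq3N$ outside $\operatorname{int}Q$. It follows that $E-3N$ is positive exactly on $\operatorname{int}Q$. The outputs $Y_0=-N(w)$, $Y_1=0$ and $Y_2=E(u)-3N(u)$ therefore satisfy \eqref{eq:represent}.

\textbf{Step 2.} For (2) and (3), we use a variant of the pairwise comparison network in \cite{SRV},
\[
\mathcal{A}(x_1,\dots,x_k)=\sum_{\mu=1}^k\Big(x_\mu-\sum_{\nu=1}^k(x_\mu-x_\nu)_+\Big)_+ .
\]
It has two hidden layers. If all $x_\nu$ are positive, the summand belonging to the smallest one is positive. If some $x_\nu\leq0$, all summands vanish, since $x_\mu-(x_\mu-x_\nu)_+\leq x_\nu$. So, with positivity as the truth value, $\mathcal A$ computes a conjunction, and a sum of such functions computes a disjunction of conjunctions.

The inequality $m_s(j)>0$ holds if and only if, for some $\sigma\in\{-1,1\}$, both linear forms $\sigma(d_s(j)\pm d_s(j+1))$ are positive. By \eqref{eq:G} and \eqref{eq:level}, the condition $\phi^0_{a,b}(j)\geq k$ is therefore a disjunction of $\binom{b-a}{k-j}2^{k-j}$ conjunctions, each consisting of $2(k-j)$ strict linear inequalities. Summing the corresponding functions $\mathcal A$, we get a function $P^{a,b}_{j,k}\geq0$ with two hidden layers that is positive exactly when $\phi^0_{a,b}(j)\geq k$.

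Take $(a,b,j)=(0,n,0)$ and $1\leq k\leq n$. Only $O(n^2)$ different linear forms occur, so the first layer needs $O(n^4)$ neurons. The second layer has at most $2n\,3^n$ neurons. Remark \ref{rem:output} now gives (2).

\textbf{Step 3.} Let $\beta=\lceil n^{1/K}\rceil$, and apply Step 2 to consecutive blocks of length $\beta$, the last one possibly shorter. We then repeatedly join the blocks in groups of at most $\beta$. Let $a_0<\dots<a_q$ be the endpoints in a group. By monotonicity, $\phi^0_{a_0,a_q}(j)\geq k$ holds if and only if there are $j=j_0\leq\dots\leq j_q=k$ with
\[
j_\mu-j_{\mu-1}\leq a_\mu-a_{\mu-1}\quad\text{and}\quad\phi^0_{a_{\mu-1},a_\mu}(j_{\mu-1})\geq j_\mu\qquad(1\leq\mu\leq q).
\]
For the forward implication, let $j_\mu$ be the minimum of $k$ and the position after step $a_\mu$. Conditions with $j_\mu=j_{\mu-1}$ always hold and are dropped. The functions $P$ of the joined block are thus sums of at most $(n+1)^\beta$ functions $\mathcal A$ of the previous functions $P$. Each round takes two hidden layers and $p^{O(\beta)}$ neurons. Counting Step 2, there are at most $\min\{K,n\}$ rounds. This proves (3).
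\end{proof}

\subsection{Lower bounds for one and two hidden layers}

Together with Theorem \ref{thm:fixed}, the next result determines the minimal depth for every order. Together with Theorem \ref{thm:main}(2), it shows that two hidden layers cost at least a factor of order $p$ more than a deep network, both in width and in the number of weights.

\begin{theorem}\label{thm:lower}
Let $p\geq5$. No ReLU network with one hidden layer represents ENO-$p$. If a ReLU network with two hidden layers represents ENO-$p$, then its first hidden layer has at least $(p-4)(p-5)/12$ neurons and at least $(p-5)^3/18$ weights.
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

\subsection{An obstruction for every fixed depth}

By a \emph{formula} we mean a Boolean formula with binary AND and OR gates whose leaves are variables or negated variables.

Following a path in a grid of arbitrary arrows is known to be at least as hard as evaluating formulas \cite{ABCDR}. That result does not apply here, because the roughly $p^2/2$ comparisons of ENO are determined by only $2p-2$ numbers and cannot be prescribed freely. We show that the patterns which do occur are still rich enough.

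\begin{theorem}\label{thm:formula}
Let $F$ be a formula of depth $k$ in $N$ variables, and let $p\geq2\cdot25^k+2$. There are an affine map $X:\R^N\to\R^{2p-2}$ and an integer $c$ such that
\[
r(X(z))=2c+2F(z)\qquad\text{for all }z\in\{0,1\}^N.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:formula}.
\end{proof}

We use the non-uniform versions of two circuit classes. The class $\NC$ consists of the families of Boolean functions with formulas of depth $O(\log N)$. The class $\TC$ consists of those with threshold circuits of bounded depth and polynomial size. Allowing arbitrary weights in the threshold gates does not change $\TC$ \cite{GHR}. It is known that $\TC\subseteq\NC$, and the inclusion is conjectured to be strict.

\begin{corollary}\label{cor:hard}
Suppose that ENO-$p$ is represented with $L$ hidden layers and $S$ neurons, where $p\geq2\cdot25^k+2$. Then every formula of depth $k$ is computed by a threshold circuit of depth at most $2L+2$ with $(S+p)^{O(L)}$ gates. In particular, if ENO-$p$ is represented for all $p$ with bounded depth and $p^{O(1)}$ neurons, then $\TC=\NC$.
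\end{corollary}
\begin{proof}
We may assume that $F$ is not constant and that $N\leq2^k\leq p$. By Theorem \ref{thm:formula} and \eqref{eq:represent},
\[
F(z)=\big[\,Y_{2c+2}(X(z))-Y_{2c}(X(z))>0\,\big].
\]
We unfold the network in the spirit of Maass \cite{Maass}. Write each neuron as $(y)_+=[y>0]\,y$, and call $[y>0]$ its activation bit. By induction on the layer, every preactivation $y$ and every output is a real linear combination of products that contain at most one variable and at most one activation bit from each earlier layer. There are at most $(p+1)(S+1)^L$ such products. Each of them is a conjunction, hence a threshold gate. Each activation bit, and $F$ itself, is a threshold gate applied to these products. This uses two levels of gates for each hidden layer and two for the output. For the last claim, take $k=O(\log N)$ and $p=2\cdot25^k+2=N^{O(1)}$.
\end{proof}

\section{ENO regression as a ReLU DNN of almost linear size}\label{sec:fast}

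The networks of Theorem \ref{thm:main} evaluate all $n(n+1)/2$ margins, although \eqref{eq:eno} inspects only $n$ of them. We now construct a network that follows the stencil and never forms the whole table. It also returns the interpolated value.

Let $v_j$ be the value at the midpoint of $[x_{i-1},x_i]$ of the interpolating polynomial on the stencil with shift $j$. The ENO value $v_r$ is a discontinuous function of the data, so no ReLU network outputs it everywhere \cite{DMR}. Approximations by ReLU networks were studied in \cite{Thesis}. We will give up exactness only at near-ties. For $\delta>0$, let $r_s^\delta$ be given by \eqref{eq:eno} with the test $m_s>0$ replaced by $m_s>\delta$, and put $r^\delta=r^\delta_n$.

\begin{theorem}\label{thm:fast}
There is an absolute constant $C$ with the following property. For all $p\geq3$ and $\delta>0$, there is a ReLU network with skip connections and at most $Cp\log^2p$ weights whose two outputs $\rho$ and $v$ satisfy, for every $X\in[-1,1]^{2p-2}$,
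\[
r^\delta(X)\leq\rho\leq r(X),\qquad v\text{ lies between }v_{\lfloor\rho\rfloor}\text{ and }v_{\lceil\rho\rceil}.
\]
In particular, $\rho=r$ and $v=v_r$ unless one of the margins $m_s(r_{s-1})$ lies in $(0,\delta]$.
\end{theorem}

Recursive halving combined with the fast Fourier transform (FFT) has been used for stencil computations with moving boundaries \cite{Ahmad,Gregory}. Those algorithms choose which memory cells to read according to the data. A network has fixed wiring and is continuous, so we let the stencil position be fractional and store the differences near it in periodic arrays.

\begin{proof}
Extend $d_1$ by zero to $\Z$, and define $d_s$ and $m_s$ on $\Z$ for $s\geq1$ by the same formulas as before. This does not change the entries that were already defined. We have $\abs{d_s(j)}\leq M:=2^{n+1}$ for $1\leq s\leq n$.

\textbf{Step 1.} We introduce a continuous version of \eqref{eq:eno}. With the hat function $\Lambda(x)=(1-\abs{x})_+$, let $\rho_0=0$ and
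\begin{equation}\label{eq:soft}
\rho_s=\rho_{s-1}+\sum_{j\in\Z}\min\big\{(m_s(j))_+/\delta,\ \Lambda(\rho_{s-1}-j)\big\}.
\end{equation}
The integer translates of $\Lambda$ sum to one, so $0\leq\rho_s-\rho_{s-1}\leq1$. We show by induction that $r^\delta_s\leq\rho_s\leq r_s$. Let $u=r^\delta_{s-1}\leq\rho_{s-1}\leq w=r_{s-1}$. The lower bound needs an argument only if $m_s(u)>\delta$, and then
\[
\rho_s\geq\rho_{s-1}+\Lambda(\rho_{s-1}-u)\geq u+1.
\]
The upper bound needs an argument only if $m_s(w)\leq0$, and then
\[
\rho_s\leq\rho_{s-1}+1-\Lambda(\rho_{s-1}-w)\leq w.
\]
The first output will be $\rho=\rho_n$.

\textbf{Step 2.} Let $H$ be the smallest power of two with $H\geq n$. We need three building blocks.

(a) For $y\geq0$, the function $g(x,y)=(x+y)_+-(x-y)_+-y$ is the projection of $x$ onto $[-y,y]$. It equals $x$ if $\abs{x}\leq y$, and it vanishes for all $x$ if $y=0$.

(b) For an integer $P\geq1$ and $\abs{x}\leq17H$, the function $\dist(x,P\Z)$ costs $O(\log p)$ weights, by folding as in \cite{Tel}. Indeed, this distance is invariant under $x\mapsto\abs{x}$ and under $x\mapsto\abs{x-2^{q}P}$ for integers $q\geq0$. The latter map sends $[0,2^{q+1}P]$ onto $[0,2^qP]$. On $[0,P]$, the distance equals $P/2-\abs{x-P/2}$.

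(c) If $P\geq2$ is a power of two, any fixed power of $D$ can be applied to a $P$-periodic sequence with $O(P\log P)$ weights. This operation is a cyclic convolution with a fixed vector. The FFT \cite{CT} evaluates it with $O(P\log P)$ real additions and multiplications by constants, and each of these costs $O(1)$ weights by \eqref{eq:basic}.

\textbf{Step 3.} Let $h\leq H$ be a power of two, and let $a$ be a multiple of $h$ with $0\leq a<n$. We will compute an $8h$-periodic sequence $B^{a,h}$, stored as $8h$ numbers, such that
\begin{equation}\label{eq:buffer}
B^{a,h}(j)=d_{a+1}(j)\qquad\text{whenever }\abs{j-\rho_a}\leq2h.
\end{equation}
Nothing is required of the other entries. For $B^{0,H}$, we take the periodic extension of the values $d_1(j)$, $-4H\leq j<4H$.

Suppose that $B^{a,2h}$ and $\rho_{a'}$ are available, where $a'\in\{a,a+h\}$ and $a'<n$. Define the $16h$-periodic sequences
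\[
U=D^{a'-a}B^{a,2h},\qquad y(j)=M\big(2h+1-\dist(j-\rho_{a'},16h\Z)\big)_+,
\]
and set
\begin{equation}\label{eq:fold}
B^{a',h}(j)=g\big(U(j),y(j)\big)+g\big(U(j+8h),y(j+8h)\big).
\end{equation}
This sequence is $8h$-periodic. Let $\abs{j-\rho_{a'}}\leq2h$. Since $0\leq\rho_{a'}-\rho_a\leq h$, the indices $j-h,\dots,j$ are within distance $4h$ of $\rho_a$. Hence $U(j)=d_{a'+1}(j)$. Moreover $y(j)\geq M$, whereas $y(j+8h)=0$ because the distance in its definition is at least $6h$. By (a), the sequence \eqref{eq:fold} satisfies \eqref{eq:buffer}. By (b) and (c), it costs $O(h\log p)$ weights.

From $B=B^{a,1}$ and $\rho_a$, we obtain
\[
\rho_{a+1}=\rho_a+\sum_{j=0}^7\min\Big\{\frac{(\abs{B(j)}-\abs{B(j+1)})_+}{\delta},\ \big(1-\dist(j-\rho_a,8\Z)\big)_+\Big\}.
\]
This agrees with \eqref{eq:soft}, because only the residues of integers $j$ with $\abs{j-\rho_a}<1$ contribute, and \eqref{eq:buffer} applies to both $j$ and $j+1$ for these. The update costs $O(\log p)$ weights.

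The pairs $(a,h)$ form a binary tree with root $(0,H)$, in which $(a,2h)$ has the children $(a,h)$ and, if $a+h<n$, also $(a+h,h)$. We traverse it depth first, taking the child with smaller $a$ first. Then every $\rho_{a'}$ is computed before it is used, so the construction is a feedforward network. For each of the $O(\log p)$ values of $h$ there are at most $H/h$ pairs. The total cost is $O(p\log^2p)$.

\textbf{Step 4.} It remains to compute $v$. For $1\leq j\leq n$, the difference $v_j-v_{j-1}$ is a linear functional of the $p+1$ samples at $x_{i-1-j},\dots,x_{i+n+1-j}$. It annihilates polynomials of degree less than $p$, so it is a constant multiple of $d_{n+1}(j)$. All these differences are obtained from $D^nB^{0,H}$ with $O(p\log p)$ weights. Let $M'$ bound their absolute values on the cube, and put
\[
v=v_0+\sum_{j=1}^ng\big(v_j-v_{j-1},\ M'(\rho-j+1)_+\big).
\]
The terms with $j\leq\lfloor\rho\rfloor$ equal $v_j-v_{j-1}$, and those with $j>\lceil\rho\rceil$ vanish. The remaining term, if there is one, lies between $0$ and $v_{\lceil\rho\rceil}-v_{\lfloor\rho\rfloor}$. This proves the claim about $v$.

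Finally, if no margin $m_s(r_{s-1})$ lies in $(0,\delta]$, then $r_s^\delta=r_s$ for all $s$ by induction. Hence $\rho=r$ and $v=v_r$.
\end{proof}

\begin{remark}
Exact ties are treated correctly. Given any finite set of inputs, such as all floating-point vectors of a fixed format in $[-1,1]^{2p-2}$, choose $\delta$ below all positive margins that occur. The network then reproduces ENO on the whole set, with the same bound on its size. Near a tie, $v$ is still a convex combination of two interpolants of degree $p-1$, so accuracy of order $p$ for smooth functions holds for every $\delta$. These statements assume exact arithmetic inside the network, whose weights grow with $p$ and $1/\delta$.
\end{remark}

\begin{remark}
The size is optimal up to the factor $\log^2p$. For each set of fewer than $p-2$ coordinates, Proposition \ref{prop:rank} gives two inputs that agree on this set and have different shifts. We may scale them into the cube. If $\delta$ is small enough in terms of $p$, any network with $r^\delta\leq\rho\leq r$ is exact on all of these finitely many inputs. It must then read at least $p-2$ coordinates, so it has at least $p-2$ weights.
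\end{remark}

\section{Discussion}

The exact correspondence between ENO and ReLU networks found in \cite{DMR} holds with polynomial size and logarithmic depth. We determined the minimal depth for every order and the minimal width up to a constant factor. For data of finite precision and networks with skip connections, we determined the number of weights up to a factor $\log^2p$.

Two gaps remain. For networks that are exact on all real inputs, we only know that the minimal number of weights lies between $p-2$ and $O(p^2)$. For networks of polynomial size, we know that depth $O(\log p)$ suffices and that bounded depth does not, the latter under the hypothesis $\TC\neq\NC$. An unconditional superpolynomial lower bound is open even for two hidden layers.

\appendix

\section{ENO on polynomial data}\label{app:poly}

All our lower bounds use samples of polynomials. Let $e_k(j)=\binom{-j}{k}$ for $k\geq0$, so that $e_0=1$ and $e_1(j)=-j$. Pascal's rule gives $De_k=e_{k-1}$ for $k\geq1$, and $De_0=0$. For $\lambda=(\lambda_{-1},\dots,\lambda_{n+1})$, let $X_\lambda$ be the data with $d_{-1}=\sum_k\lambda_ke_{k+1}$. Their rows are
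\begin{equation}\label{eq:rows}
d_s=\sum_{k=s}^{n+1}\lambda_ke_{k-s}.
\end{equation}
The linear map $\lambda\mapsto X_\lambda$ is injective, because $d_{-1}$ has degree at most $n+2$ and is sampled at $2n+2\geq n+3$ points.

We will often use two simple facts. The margins of a constant row vanish, so the stencil does not move at such a row. Furthermore, for arbitrary data,
\begin{equation}\label{eq:samesign}
m_s(j)=\sigma\,d_{s+1}(j+1)\qquad\text{if $d_s(j)$ and $d_s(j+1)$ both have sign $\sigma$.}
\end{equation}
The next lemma lets us steer the stencil to a chosen position without affecting the later rows.

\begin{lemma}\label{lem:steer}
Let $2\leq s\leq n+1$ and $0\leq j_0\leq s-2$, and let $\lambda_s,\dots,\lambda_{n+1}$ be given. The other coefficients can be chosen such that all data in a neighbourhood of $X_\lambda$ satisfy $r_{s-2}=j_0$ and $m_{s-1}(j_0)=d_s(j_0+1)$.
\end{lemma}
\begin{proof}
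Choose signs $\sigma_1,\dots,\sigma_{s-1}$ with $\sigma_{s-1}=1$ such that exactly $j_0$ of the products $\sigma_k\sigma_{k+1}$, $1\leq k\leq s-2$, are positive. By \eqref{eq:rows}, the coefficient $\lambda_k$ enters $d_k$ as an additive constant and does not enter later rows. We can thus choose $\lambda_{s-1},\dots,\lambda_1$, in this order, such that $\sigma_kd_k>0$ on $\{0,\dots,n\}$ for $1\leq k\leq s-1$. The values of $\lambda_0$ and $\lambda_{-1}$ are irrelevant. These strict inequalities persist near $X_\lambda$. By \eqref{eq:samesign}, the stencil moves at step $k\leq s-2$ if and only if $\sigma_k\sigma_{k+1}=1$, and $m_{s-1}(j_0)=d_s(j_0+1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rank}]
The vectors $\eta=(\eta_{-1},\dots,\eta_{n+1})$ with $\eta_{-1}=\eta_0=\eta_1=0$ form a space of dimension $n$. Hence $AX_\eta=0$ for some nonzero $\eta$ in this space. Let $s\geq2$ be the largest index with $\eta_s\neq0$. Take $\lambda$ from Lemma \ref{lem:steer} with $j_0=0$ and $\lambda_s=\dots=\lambda_{n+1}=0$.

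For small $\varepsilon>0$, the data $X_{\lambda\pm\varepsilon\eta}$ have $r_{s-2}=0$ and $m_{s-1}(0)=\pm\varepsilon\eta_s$. Their rows from $d_s$ on are constant. So one of them has shift $1$ and the other has shift $0$, while $A$ takes the same value on both.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We exhibit many points near which the outputs cannot be computed with one hidden layer. Local obstructions of this kind go back to \cite{MB}. The idea that such points must lie on hyperplanes of first-layer neurons is taken from \cite{SRV,Safran}. Our task is to find these points for ENO, where only the predicted class is prescribed and the outputs themselves are not.

Let $Y$ be any ReLU network that represents ENO-$p$, where $n\geq3$.

\textbf{Step 1.} Fix $1\leq s\leq n-2$ and $0\leq j_0\leq\max\{s-2,0\}$. Let $V_s$ be the space of polynomial data of degree at most $s+3$. On $V_s$, the row $d_s$ is a polynomial of degree at most two. Put
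\[
q(j)=2j^2-4j+1,\qquad\text{so that}\qquad (Dq)(j)=6-4j,\quad D^2q=4.
\]
Let $E_{s,j_0}\subset V_s$ be the subspace on which $d_s$ is a multiple of $q(\cdot-j_0)$. The linear forms
\[
\xi_1=d_s(j_0)+d_s(j_0+1),\qquad \xi_2=d_{s+1}(j_0+1)+d_{s+1}(j_0+2)
\]
vanish on $E_{s,j_0}$. They are linearly independent on $V_s$, as the choices $d_s=1$ and $d_s(j)=j$ show.

Choose $X^*\in E_{s,j_0}$ with $d_s=q(\cdot-j_0)$. If $s\geq2$, take its lower coefficients from Lemma \ref{lem:steer}. Since $d_s(j_0+1)=-1$, we have $r_{s-1}=j_0$ for all data near $X^*$. For $s=1$ this holds trivially. At $X^*$,
\[
\big(d_s(j_0),d_s(j_0+1)\big)=(1,-1),\qquad \big(d_{s+1}(j_0+l)\big)_{l=0,1,2}=(6,2,-2),\qquad d_{s+2}=4.
\]
Near $X^*$, we therefore have
\[
m_s(j_0)=\xi_1,\quad m_{s+1}(j_0)>0,\quad m_{s+1}(j_0+1)=\xi_2,\quad m_{s+2}(j)=d_{s+3}(j+1).
\]
Let $Z$ be the polynomial data with $\lambda_{s+3}=1$ and all other coefficients zero. For $X\in V_s$, the data $X+\tau Z$ have $d_{s+3}=\tau$, and their later rows vanish. For $X\in V_s$ near $X^*$ and small $\abs{\tau}$, it follows that
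\begin{equation}\label{eq:germ}
r(X+\tau Z)=j_0+1+[\xi_1>0\text{ and }\xi_2>0]+[\tau>0],
\end{equation}
where $\xi_1$ and $\xi_2$ are evaluated at $X+\tau Z$.

\textbf{Step 2.} Let $\Phi=Y_{j_0+2}-Y_{j_0+1}$. We claim that, on an open neighbourhood $\mathcal U$ of $X^*$ in $V_s$,
\begin{equation}\label{eq:corner}
\Phi>0\ \text{ where }\min\{\xi_1,\xi_2\}>0,\qquad \Phi=0\ \text{ where }\min\{\xi_1,\xi_2\}<0.
\end{equation}
In the first case $r(X)=j_0+2$, and \eqref{eq:represent} gives $\Phi(X)>0$. In the second case $r(X)=j_0+1$, so $\Phi(X)\leq0$. On the other hand, \eqref{eq:germ} gives $r(X+\tau Z)=j_0+2$ for all small $\tau>0$. Hence $\Phi(X)\geq0$ by continuity, which proves \eqref{eq:corner}.

Let $X_0\in\mathcal U\cap E_{s,j_0}$. Suppose that $\Phi$ agrees with a network with one hidden layer on a neighbourhood of $X_0$ in $V_s$. Then
\[
y\mapsto\Phi(X_0+y)-\Phi(X_0-y)
\]
is linear for small $y\in V_s$. Indeed, this is true for each neuron: either the neuron is affine near $X_0$, or its preactivation vanishes at $X_0$ and the first identity in \eqref{eq:basic} applies. By \eqref{eq:corner}, this linear function vanishes for small $y$ in the nonempty open cone $\xi_1(y)>0>\xi_2(y)$, so it is zero. But it is positive for small $y$ with $\xi_1(y),\xi_2(y)>0$, a contradiction.

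With $s=1$ and $j_0=0$, this proves that one hidden layer is not enough.

\textbf{Step 3.} Now let $Y$ have two hidden layers. For each $X_0\in\mathcal U\cap E_{s,j_0}$, some first-layer preactivation vanishes at $X_0$ without vanishing identically on $V_s$. Otherwise the first layer would be affine near $X_0$ in $V_s$, which contradicts Step 2. Finitely many proper affine subspaces of $E_{s,j_0}$ cannot cover $\mathcal U\cap E_{s,j_0}$. So some first-layer preactivation $\ell$ vanishes on all of $E_{s,j_0}$, but not on all of $V_s$. We say that $\ell$ \emph{serves} the pair $(s,j_0)$.

Such an $\ell$ is linear. It annihilates all polynomial data of degree at most $s$, since these have $d_s=0$. Hence the smallest degree of a polynomial that $\ell$ does not annihilate is $s+1$, $s+2$ or $s+3$. This leaves at most three values of $s$ for a given $\ell$. Next, $q(j-u)=q(j)-uq'(j)+2u^2$, so any three distinct translates of $q$ span the quadratic polynomials. Therefore any three of the spaces $E_{s,j_0}$ with the same $s$ span $V_s$. In total, one neuron serves at most six pairs.

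There are $\sum_{s=2}^{n-2}(s-1)=(p-4)(p-5)/2$ pairs with $s\geq2$, which gives the bound on the number of neurons. By Lagrange interpolation, a nonzero linear functional of the samples that annihilates all polynomials of degree at most $s$ has at least $s+2$ nonzero coefficients. The number of first-layer weights is thus at least
\[
\frac16\sum_{s=2}^{n-2}(s-1)(s+2)\geq\frac16\sum_{t=1}^{n-3}t^2\geq\frac{(p-5)^3}{18}.
\]
This completes the proof. \qed

\section{Proof of Theorem \ref{thm:formula}}\label{app:formula}

A \emph{program} of length $T$ is a sequence $\alpha_1(z),\dots,\alpha_T(z)$ of affine functions with integer coefficients. For a given $z\in\{0,1\}^N$, it acts on an integer $x$ by the successive updates
\begin{equation}\label{eq:update}
x\mapsto x+[x<\alpha_t(z)],\qquad t=1,\dots,T.
\end{equation}
We first show that programs can evaluate formulas, and then that ENO can run programs. Computing subformulas and cancelling them afterwards follows the pattern of Barrington \cite{Bar} and of Ben-Or and Cleve \cite{BC}. The updates \eqref{eq:update} are not invertible, so we cancel a subformula by adding its negation.

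\begin{lemma}\label{lem:program}
Let $F$ be a formula of depth at most $k$, let $1\leq A\leq W$ be integers, and let $J$ be a set of $W$ consecutive integers. There are an integer $c$ and a program of length at most $25^kW$ that maps $x$ to $x+c+AF(z)$ for all $x\in J$ and $z\in\{0,1\}^N$.
\end{lemma}
\begin{proof}
Adding a constant to all $\alpha_t$ translates the program, so we may assume that $J=\{0,\dots,W-1\}$. We use induction on $k$. If $F$ is a variable or a negated variable, then $F$ is affine in $z$, and we take $A$ copies of $\alpha=2WF(z)$. If $F=0$, the state never moves. If $F=1$, it stays below $2W$ and moves $A$ times.

Otherwise $F$ is the AND or the OR of two formulas $F_1,F_2$ of depth at most $k-1$. Put $\sigma=(1-F_1)+(1-F_2)$. Then $F=[\sigma\leq\kappa]$, with $\kappa=0$ for AND and $\kappa=1$ for OR. By De Morgan's laws, $1-F_1$ and $1-F_2$ also have formulas of depth at most $k-1$. The program has three parts.
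\begin{enumerate}
\item Add $2W(1-F_1)$ and then $2W(1-F_2)$, each up to a constant. The state is now $x+c'+2W\sigma$, with $c'$ independent of $x$ and $z$.
\item Apply $A$ copies of the constant $\alpha=c'+2W(\kappa+1)$. If $\sigma>\kappa$, the state is at least $\alpha$ and does not move. If $\sigma\leq\kappa$, it moves $A$ times, because $x+A<2W$. So this part adds $AF$.
\item Add $2WF_1$ and then $2WF_2$, each up to a constant. This turns the term $2W\sigma$ into the constant $4W$.
\end{enumerate}
Before each of the four additions in parts (1) and (3), the state lies in $\{0,\dots,6W-1\}$, up to a constant independent of $x$ and $z$. The induction hypothesis, with $(2W,6W)$ in place of $(A,W)$, thus provides these additions. The final state is $x+c+AF$ for a constant $c$. The length is at most $4\cdot25^{k-1}\cdot6W+W\leq25^kW$.
\end{proof}

Apply the lemma with $A=W=1$ and $J=\{0\}$. We obtain a program of length $T\leq25^k\leq n/2$ that maps $0$ to $c+F(z)$. For a small $\varepsilon>0$, let $X(z)=X_\lambda$, where
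\[
\lambda_{2t}=2\varepsilon^t\alpha_t(z)\quad(1\leq t\leq T),\qquad\lambda_{2t+1}=\varepsilon^t\quad(0\leq t\leq T),
\]
and all other coefficients are zero. The map $X$ is affine in $z$. By \eqref{eq:rows}, we have, for $1\leq t\leq T$,
\[
d_{2t-1}(j)=\varepsilon^{t-1}\big(1+O(\varepsilon)\big),\qquad d_{2t}(j)=\varepsilon^t\big(2\alpha_t-j+O(\varepsilon)\big),
\]
uniformly over the finitely many $j\in\{0,\dots,n\}$ and $z\in\{0,1\}^N$. For small $\varepsilon$, the row $d_{2t-1}$ is positive on this range. Together with \eqref{eq:samesign}, this gives
\begin{align*}
m_{2t-1}(j)&=\varepsilon^t\big(2\alpha_t-j-1+O(\varepsilon)\big),\\
m_{2t}(j)&=\varepsilon^t\big(\abs{2\alpha_t-j}-\abs{2\alpha_t-j-1}+O(\varepsilon)\big).
\end{align*}
Fix $\varepsilon$ so small that all error terms above are less than $1$ in absolute value.

Suppose that $r_{2t-2}=2x$ for an integer $x$. If $x<\alpha_t$, then $m_{2t-1}(2x)>0$ and $m_{2t}(2x+1)>0$, so $r_{2t}=2x+2$. If $x\geq\alpha_t$, then $m_{2t-1}(2x)<0$ and $m_{2t}(2x)<0$, so $r_{2t}=2x$. Hence $r_{2t}/2$ follows the updates \eqref{eq:update}, and $r_{2T}=2c+2F(z)$. The rows from $d_{2T+1}$ on are constant, so the stencil does not move again. We conclude that $r(X(z))=2c+2F(z)$. \qed

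\end{document}
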